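# Exact Retention of Prior Dependence Structures in Log-Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a posterior keeps the dependence structure of its prior depends on how the model is parametrized. We call a prior copula *exactly retained* if it is also the posterior copula for every sample. We determine all cases of exact retention in log-linear models, that is, exponential families whose sufficient statistic takes finitely many integer values. We allow every continuously differentiable parametrization on a box and every prior with a positive continuous density. Only independence can be retained, and the parametrization must come from a sequence of conditional stages of two kinds: one-parameter exponential families, and stages parametrized by the interlacing roots of a polynomial. The second kind is indispensable, and it gives an exact conjugate analysis of two-sample biased sampling with known weights. We also show that a regular exponential family with $d$ parameters can exactly retain independence only if its mean space is a polyhedron with at most $2d$ facets. This excludes the two-parameter normal and gamma models. It also implies that a hierarchical model for a complete contingency table can exactly retain a copula if and only if it is decomposable.

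## 1 Introduction

### 1.1 Overview of Dependence Retention

A multivariate prior can be elicited by assessing its marginals and then joining them with a copula. Elfadaly and Garthwaite (2017) and Wilson (2018) did this for the multinomial model. Their parameters were the stick-breaking probabilities $Z_v=p_v/(1-p_1-\dots-p_{v-1})$.

Hagar and Stevens (2023) asked whether the posterior can keep a dependence structure elicited in this way. They used the Bernstein–von Mises theorem to show that the posterior copula approaches the Gaussian copula determined by the inverse Fisher information. They called prior dependence that is incompatible with this limit *chronically rejected*. For the stick-breaking probabilities they proved that the information is diagonal, so that any positive or negative association eventually disappears.

That analysis takes the parametrization as given, although the analyst is free to choose it. It is also asymptotic. The normal model has diagonal information in its mean and variance, yet one observation makes independent priors on these parameters dependent. We therefore ask the following question. For which models is there a parametrization, together with a prior, whose dependence structure no data set can alter, and what are these parametrizations?

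### 1.2 Background on Exponential Families

We identify an observation with its sufficient statistic $x\in\mathbb R^d$, where $d\ge2$. A *regular exponential family* has densities $\exp\{\eta\cdot x-\psi(\eta)\}$ with respect to a measure whose support $\Omega$ lies in no hyperplane, and its natural parameter space $H$ is open. We use three standard facts (Barndorff-Nielsen, 1978; Brown, 1986).

- **(F1)** The mean $\mu=\nabla\psi(\eta)$ is an analytic diffeomorphism from $H$ onto the *mean space* $M$, the interior of the convex hull of $\Omega$.
- **(F2)** If $\eta^0\in H$ has mean $\mu^0$, then $K(\eta)=\psi(\eta)-\psi(\eta^0)-(\eta-\eta^0)\cdot\mu^0$ is nonnegative, and its sublevel sets are compact subsets of $H$.
- **(F3)** If $\Omega$ is finite, the closure of the family is the union of its *face models*, obtained by conditioning on a face of the convex hull. The mean maps this closure homeomorphically onto the convex hull.

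A *log-linear model* is such a family with $\Omega$ a finite subset of $\mathbb Z^d$. The weights on $\Omega$ are arbitrary, so known offsets are allowed.

A *chart* is a $C^1$ diffeomorphism from a product $\Theta$ of open intervals onto an open subset of $H$. It is *global* if its image is $H$. Every prior in this paper has a positive continuous density on $\Theta$, and observations are independent and identically distributed given $\theta$. The prior copula is *exactly retained* if it equals the posterior copula for every sample size and almost every sample.

### 1.3 Previous Developments with Factorized Likelihoods

Independent priors remain independent when the likelihood factorizes. The usual way to obtain a factorization is to reveal an observation in stages and give each conditional distribution its own parameters. Examples are the generalized Dirichlet distribution (Connor and Mosimann, 1969) and the priors for decomposable graphical models (Spiegelhalter and Lauritzen, 1990; Dawid and Lauritzen, 1993). The general notions are the cuts of Barndorff-Nielsen (1978) and the conditionally reducible families of Consonni and Veronese (2001).

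The converse results that we know address different questions. Geiger and Heckerman (1997) characterized the Dirichlet prior by independence in prescribed parametrizations. Geiger, Meek and Sturmfels (2006) showed that a discrete undirected graphical model has a rational maximum likelihood estimator only if it is decomposable. Neither result excludes a factorization in parameters that are unrelated to any conditional distribution.

### 1.4 Contributions

Our main result, Theorem 2, classifies the charts of all log-linear models in which a copula is exactly retained. We assume no ordering of the parameters and no conditional structure, and we derive both from retention. The classification contains models that cannot be factorized by conditioning on one scalar statistic at a time.

Section 2 shows that only independence can be retained when the support is finite, and that a local factorization always extends to the whole model. Section 3 states the classification and illustrates it with biased sampling. Section 4 gives an obstruction for all regular exponential families and applies it to standard models. Section 5 concludes, and Appendix A completes the proof of Theorem 2.

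## 2 Exact Retention of Prior Dependence

### 2.1 Dependence Structures That Can Be Retained

Fix $\theta^0\in\Theta$ and let $p^0$ be the corresponding density. We call a chart *separating* if

$$
p_\theta(x)=p^0(x)\prod_{j=1}^d f_j(\theta_j,x),\qquad \log f_j(\theta_j,x)=\eta_j(\theta_j)\cdot x-\psi_j(\theta_j), \tag{1}
$$

where $\eta_j$ and $\psi_j$ vanish at $\theta_j^0$.

**Theorem 1.** *Consider any chart of a regular exponential family.*

*(a) The independence copula is exactly retained if and only if the chart is separating.*

*(b) If $\Omega$ is finite, no other copula is exactly retained.*

**Proof of Theorem 1.** Under (1), product priors have product posteriors. Conversely, suppose that a product prior has a product posterior after almost every single observation $x$. Then $\eta(\theta)\cdot x-\psi(\eta(\theta))$ is a sum of functions of the individual $\theta_j$. Taking $d+1$ affinely independent values of $x$ gives (1). This proves (a).

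For (b), let $\pi_\nu$ be the posterior density given the cell counts $\nu\in\mathbb N^\Omega$, so that $\pi_0$ is the prior. Suppose all these densities have the same copula. By the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), it is a Gaussian copula with a nonsingular correlation matrix. Let $Q$ be the inverse of that matrix. Let $g_{\nu j}(\theta_j)$ be the standard normal quantile of the $j$th marginal distribution function of $\pi_\nu$. Then

$$
\log\pi_\nu=-\sum_{j<k}Q_{jk}\,g_{\nu j}\,g_{\nu k}+\text{a sum of univariate functions}.
$$

Suppose $Q_{jk}\ne0$ for some $j\ne k$. Fix the other coordinates and take the mixed difference of $\log\pi_\nu$ in $(\theta_j,\theta_k)$ from $(\theta_j^0,\theta_k^0)$. The result is the rank-one kernel

$$
D_\nu=-Q_{jk}\,a_\nu\otimes b_\nu,\qquad a_\nu=g_{\nu j}-g_{\nu j}(\theta^0_j),\quad b_\nu=g_{\nu k}-g_{\nu k}(\theta^0_k).
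$$

Bayes' theorem gives $D_{\nu+\nu'}=D_\nu+D_{\nu'}-D_0$. Taking $\nu'=\nu$ shows that, for each $\nu$, either $a_\nu\propto a_0$ or $b_\nu\propto b_0$. If the first relation failed for $\nu$ and the second for $\nu'$, then $D_{\nu+\nu'}$ would have rank two. We may therefore assume that $a_\nu\propto a_0$ for all $\nu$.

It follows that $g_{0j}(\theta_j)$ is normal under every posterior. Its prior law is standard normal and is a finite mixture of its posterior laws at any fixed sample size. Finite normal mixtures are identifiable (Teicher, 1963), so all these posterior laws are standard normal. This contradicts the concentration of the posterior. Hence $Q$ is diagonal. ∎

### 2.2 Extension of Separating Charts

In a separating chart, the score $s_j(\theta_j)=\eta_j'(\theta_j)\cdot x-\psi_j'(\theta_j)$ is an affine function of $x$ that involves no other parameter. The functions $1,s_1,\dots,s_d$ form a basis of the affine functions. Each score has mean zero, so

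$$
\eta_j'(\theta_j)\cdot\mu(\theta)=\psi_j'(\theta_j). \tag{2}
$$

Thus fixing one parameter confines the mean to a hyperplane. Below, a *transformation* of a coordinate is a $C^1$ diffeomorphism between intervals.

**Lemma 1.** *After its coordinates are transformed, every separating chart extends to a global analytic separating chart on a box $\prod_j I_j$. In this chart, each map $\theta_j\mapsto\mu(\theta_j,\theta^0_{-j})$ is an affine parametrization of the entire intersection of $M$ with a line.*

**Proof of Lemma 1.** By (2), the curve $\mu(\theta_j,\theta^0_{-j})$ lies in $d-1$ independent hyperplanes, and hence on a line. Replace $\theta_j$ by an affine coordinate on this line, and let $I_j$ correspond to its intersection with $M$. By (F1), $\eta_j$ and $\psi_j=\psi(\eta^0+\eta_j)-\psi(\eta^0)$ extend analytically to $I_j$, with $\eta_j'\neq0$.

Put $\eta(\theta)=\eta^0+\sum_j\eta_j(\theta_j)$. Let $O$ be the component of $\{\theta\in\prod_j I_j:\eta(\theta)\in H\}$ that contains $\Theta$. The identity $\psi(\eta(\theta))=\psi(\eta^0)+\sum_j\psi_j(\theta_j)$ continues analytically to $O$. It gives

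$$
K(\eta(\theta))=\sum_j K(\eta^0+\eta_j(\theta_j)). \tag{3}
$$

By (3) and (F2), $O$ is closed in $\prod_jI_j$, so it is the whole box. Each term in (3) is nonnegative and tends to infinity at the ends of $I_j$. Hence $\theta\mapsto\eta(\theta)$ is proper.

Differentiating the identity in $\theta_j$ and $\theta_k$ shows that the nonzero vectors $\eta_j'$ are orthogonal with respect to $\nabla^2\psi$. The map is therefore a local diffeomorphism. A proper local diffeomorphism from a box to the convex set $H$ is a covering map, and hence a diffeomorphism. ∎

The last paragraph also shows that the Fisher information is diagonal in every separating chart. The conclusions of Hagar and Stevens (2023) about stick-breaking probabilities therefore apply to all the charts classified next.

## 3 Classification of Separating Charts

### 3.1 Cascades

Fix real *knots* $e_0<\dots<e_r$. For $y=(y_0,\dots,y_r)$ and $a\in\mathbb C\setminus\{e_0,\dots,e_r\}$, define the linear forms

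$$
\ell_a(y)=\sum_{i=0}^r\frac{y_i}{a-e_i},\qquad \ell_\infty(y)=\sum_{i=0}^r y_i .
$$

If $y$ is a positive probability vector, then $a\mapsto\ell_a(y)$ has exactly one zero $t_j$ in each interval $(e_{j-1},e_j)$. Partial fractions give

$$
\ell_a(y)=\frac{\prod_j(a-t_j)}{\prod_i(a-e_i)},\qquad y_i=\frac{\prod_j(e_i-t_j)}{\prod_{k\ne i}(e_i-e_k)}. \tag{4}
$$

The map $y\mapsto(t_1,\dots,t_r)$ is thus a diffeomorphism from the open simplex onto a box. We call $t_1,\dots,t_r$ the *interlacing coordinates* of $y$. They are the classical elliptic coordinates of the point $(\sqrt{y_0},\dots,\sqrt{y_r})$ on the sphere (Kalnins and Miller, 1986), and they underlie the Dixon–Anderson integral (Anderson, 1991).

**Definition 1.** A *cascade* for a log-linear model consists of a global chart and a system of affine coordinates for $x$. These are divided into blocks $\theta^{(1)},\theta^{(2)},\dots$ and $T^{(1)},T^{(2)},\dots$ of matching sizes. Given the history $h=(T^{(1)},\dots,T^{(b-1)})$, the law of $T^{(b)}$ depends on $\theta$ only through $\theta^{(b)}$, and it has one of two forms.

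1. *Scalar stage.* The block has size one. For each $h$, the conditional law is a fixed law tilted by $\exp(\theta^{(b)}T^{(b)})$.

2. *Interlacing stage.* The block is $(Y_1,\dots,Y_r)$ with $r\ge2$. For some affine function $N$ of $h$, these statistics and $Y_0=N-Y_1-\dots-Y_r$ are nonnegative integers. The parameters $\theta^{(b)}$ are the interlacing coordinates of a probability vector $y$, for knots that do not depend on $h$. The conditional law is
$$
\Pr(Y=n\mid h)=\frac{\gamma_h(n)\,y^n}{Z_h(y)},\qquad Z_h(y)=\sum_n\gamma_h(n)\,y^n=\kappa_h\prod_{a\in\mathcal A_h}\ell_a(y). \tag{5}
$$
Here $y^n=\prod_i y_i^{n_i}$, the weights $\gamma_h(n)$ are nonnegative, and $\kappa_h$ is a constant. The set $\mathcal A_h$ is a finite multiset of points of $\mathbb C\cup\{\infty\}$ other than the knots.

**Theorem 2.** *A chart of a log-linear model is separating if and only if, after its coordinates are permuted and transformed, it is a restriction of the chart of a cascade. Consequently, a log-linear model exactly retains some copula in some chart if and only if it has a cascade.*

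Sufficiency is immediate. A scalar stage involves one parameter. In an interlacing stage, (4) writes each $y_i$ and each $|\ell_a(y)|$ as a product of functions of the individual $t_j$, so (5) factorizes. The second assertion of the theorem follows from the first and Theorem 1.

We prove necessity in Appendix A by continuing the scores to complex algebraic curves. Scores can become linearly dependent along a hypersurface on which all parameters vary only when two of them trace the same curve. Grouping the parameters by their curves then produces the stages and their order.

Stick-breaking is a cascade whose stages are all scalar. The next example shows that scalar stages do not suffice in general.

### 3.2 Illustration with Biased Sampling

Let $y$ be a distribution on the categories $0,\dots,r$, where $r\ge2$. We take $n_1$ draws from $y$ and $n_2$ draws from the biased distribution $c_iy_i/\sum_kc_ky_k$. The weights $c_0>\dots>c_r>0$ are known. This is the finite version of the two-sample problem of Vardi (1982).

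The pooled counts $Y_i$ are sufficient, and their normalizing polynomial is $(\sum_iy_i)^{n_1}(\sum_ic_iy_i)^{n_2}$. With knots $e_i=1/c_i$, the two linear factors are $\ell_\infty$ and $-\ell_0$. The model is therefore a single interlacing stage. By (4), independent priors $\pi_j$ on the interlacing coordinates give independent posteriors

$$
\pi_j(t\mid\text{data})\propto\pi_j(t)\,t^{-n_2}\prod_{i=0}^r|t-e_i|^{Y_i},\qquad e_{j-1}<t<e_j .
$$

The marginal likelihood is, up to a known constant, a product of $r$ univariate integrals.

**Proposition 1.** *For $r=2$ and $n_1=n_2=1$, this model has no cascade that begins with a scalar stage.*

**Proof of Proposition 1.** Such a stage would give a nonconstant statistic $\sum_i\tau_iY_i$ whose marginal laws form a one-parameter exponential family. In this proof we relabel the categories as convenient.

Suppose first that $\tau_0<\tau_1<\tau_2$. The values $2\tau_0$, $\tau_0+\tau_1$ and $2\tau_2$ have probabilities proportional to fixed multiples of $y_0^2$, $y_0y_1$ and $y_2^2$. These determine $y$, so the marginal family is two-dimensional.

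Otherwise we may assume $\tau_0=\tau_1$, and the statistic is equivalent to $Y_2$. Then

$$
\frac{\Pr(Y_2=1)^2}{\Pr(Y_2=0)\Pr(Y_2=2)}=\frac{(1+g)^2}{g},\qquad g=\frac{c_0y_0+c_1y_1}{c_2(y_0+y_1)}.
$$

This ratio varies with $y$, whereas exponential tilting would leave it unchanged. ∎

## 4 Models That Cannot Retain Independence

### 4.1 The Shape of the Mean Space

The next result excludes separating charts without a search for cascades. Its first part also covers continuous data.

**Theorem 3.** *Suppose a regular exponential family has a separating chart.*

*(a) The mean space $M$ is an intersection of at most $2d$ open half-spaces.*

*(b) If $\Omega$ is finite, each face of its convex hull of dimension $k\ge2$ has at most $2k$ facets.*

**Proof of Theorem 3.** Extend the chart by Lemma 1 and regard $\theta_j$ as a function on $M$. By (2), the level set $\{\theta_j=c\}$ lies in a hyperplane. It is open and closed in the intersection of that hyperplane with $M$, so it equals this intersection. The sets $\{\theta_j>c\}$ and $\{\theta_j<c\}$ are therefore convex.

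Let $F_j^+$ be the intersection, over $c\in I_j$, of the closures of $\{\theta_j>c\}$. Define $F_j^-$ in the same way from $\{\theta_j<c\}$. These are convex subsets of $\partial M$, so each nonempty one lies in a supporting hyperplane.

Along any sequence in $M$ that tends to a boundary point, some coordinate has a subsequence tending to an end of its interval. Hence the sets $F_j^\pm$ cover $\partial M$. It follows that $M$ is open and closed in the intersection of the corresponding open half-spaces. This proves (a).

For (b), Lemma 1 and (F3) show that $f_j(\theta_j,\cdot)$ has a limit at each end of $I_j$. Thus (1) extends continuously to the closed box, which it maps onto the closure of the model. On each relatively open face of the box, $p_\theta$ has constant support and is analytic and factorized in the free coordinates.

A $k$-dimensional face model is covered by the images of finitely many such faces of the box. By Sard's theorem, one of these maps has rank $k$ at some point. Fixing all but $k$ suitable coordinates near that point gives a separating chart of the face model. Now apply (a). ∎

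### 4.2 Practical Implications

We first consider two models discussed by Hagar and Stevens (2023).

**Corollary 1.** *No chart of the two-parameter normal or gamma family exactly retains independence.*

**Proof of Corollary 1.** The mean spaces are $\{\mu_2>\mu_1^2\}$ and $\{\mu_1>0,\ \mu_2<\log\mu_1\}$. Neither is a polyhedron. ∎

For regression, we treat one replicate of the design as one observation.

**Corollary 2.** *A logistic regression with a fixed design of full rank $d$ exactly retains some copula in some chart if and only if its covariate vectors lie on $d$ lines through the origin.*

**Proof of Corollary 2.** The closure of $M$ is the sum of the segments from $0$ to the covariate vectors. This polytope is centrally symmetric and has an edge parallel to each nonzero covariate vector. If it has at most $2d$ facets, it is a parallelotope, which has only $d$ edge directions. Conversely, if there are $d$ lines, one linear predictor for each line gives a separating chart. ∎

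Finally, consider a complete contingency table under multinomial sampling, with at least two levels for each variable. A *hierarchical model* is specified by a simplicial complex that contains every variable. It requires the log-probabilities to be a sum of functions of the variable sets in the complex. It is *decomposable* if the complex consists of the cliques of a chordal graph.

**Corollary 3.** *A hierarchical model exactly retains some copula in some chart if and only if it is decomposable.*

**Proof of Corollary 3.** A decomposable model is parametrized by freely varying conditional probability tables in a perfect ordering of its variables (Lauritzen, 1996). Applying stick-breaking to each conditional distribution gives a separating chart.

For the converse, faces are the zero sets of nonnegative functions in the log-linear space. We may therefore restrict any variable to one or two levels, and we may require two adjacent binary variables to be equal. A non-decomposable complex has one of the following features.

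- It has a minimal non-face of size $k\ge3$. We make those variables binary and fix all others.
- It is the clique complex of a graph with a chordless cycle $1,\dots,q$, where $q\ge4$. We make those variables binary, fix all others, and require variables $3,\dots,q$ to be equal. Here we put $k=3$.

In both cases the face model is the model of no $k$-way interaction on $\{0,1\}^k$. Its log-linear space consists of the functions whose sums over the even cells and the odd cells agree. With $m=2^{k-1}$, this model has dimension $2m-2$.

The extreme nonnegative functions in this space are the indicators of pairs consisting of one even cell and one odd cell. The face therefore has $m^2$ facets. Since $m^2-2(2m-2)=(m-2)^2>0$, Theorem 3(b) excludes a separating chart. Theorem 1 completes the proof. ∎

### 4.3 Connections to Other Work

Corollary 3 is a converse to the constructions of Spiegelhalter and Lauritzen (1990) and Dawid and Lauritzen (1993). Conjugate priors do exist for non-decomposable models (Massam, Liu and Dobra, 2009). However, no chart keeps the scalar parameters of such a model independent for all data.

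The stages in Theorem 2 form a conditional reduction in the sense of Consonni and Veronese (2001). The theorem shows that such a reduction must exist, and it identifies the stages of dimension greater than one that can occur.

Geometrically, (1) says that the graph of $\psi$ is a sum of $d$ curves, or a translation hypersurface in the sense of Lie (see Agostini et al., 2021). The differentiation argument in Lemma A.1 below is modelled on the classical proof of the trisecant lemma.

## 5 Discussion

For log-linear models, a dependence structure that no sample can alter must be independence in the parameters of a cascade. A practitioner who wants to assess parameters one at a time, and to keep them separate after seeing the data, should look for such parameters. For non-decomposable hierarchical models, and for logistic regressions outside Corollary 2, no reparametrization achieves this.

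These results concern exact retention. They do not exclude orthogonal parameters, which retain independence asymptotically. The classification also uses finite integer support. For other regular exponential families we have characterized the retention of independence by (1) and proved the necessary condition in Theorem 3(a), but we have not classified the charts. Future work could treat those families, as well as factorizations into vector-valued blocks.

## Appendix A: Proof of Necessity in Theorem 2

### A.1 Complex Continuation

Take a separating chart, extended as in Lemma 1. Let $V$ be the $(d+1)$-dimensional complex space of affine functions on $\Omega$.

The arc $\theta_j\mapsto f_j(\theta_j,\cdot)$ consists of the ratios $p/p^0$ for which $p$ belongs to the model and has its mean on a given line. Since $\Omega\subset\mathbb Z^d$, this connected analytic arc is semialgebraic. Its Zariski closure is therefore an irreducible complex curve. Let $X_j$ be the associated compact Riemann surface.

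The entries of $f_j$ are meromorphic on $X_j$. So are $\theta_j$, which is an affine function of them, and $s_j=d\log f_j/d\theta_j\in V$. Remove finitely many points to obtain a set $X_j^\circ$ that contains the real arc and on which:

- $\theta_j$ is a local coordinate;
- the entries of $f_j$ are finite and nonzero;
- $s_j\neq0$.

For $z\in X=\prod_jX_j^\circ$ and a function $u$ on $\Omega$, put

$$
E_zu=\sum_x u(x)\,p^0(x)\prod_jf_j(z_j,x).
$$

We write $E_0$ for expectation under $p^0$. Identities that hold for real parameters continue to $X$. In particular, $E_z1=1$ and $E_zs_j=0$.

Let $U_j\subset V$ be the span of the values of $s_j$. For every nonempty set $S$ of indices,

$$
\dim\sum_{j\in S}U_j\ge|S|+1. \tag{A.1}
$$

Otherwise the independent scores $s_j$, $j\in S$, would span this space at every real $\theta$. All its members would then vanish on the open set $M$, which is impossible.

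In particular, the closure $C_j$ of the set of points $[s_j]\in\mathbb P(V)$ is a curve. A *group* is a maximal set $G$ of indices with the same curve. We denote this curve by $C_G$ and the common span by $U_G$. Finally, let $J(z)=\det(1,s_1,\dots,s_d)$, which is nonzero at real parameters.

### A.2 Linear Dependence among the Scores

**Lemma A.1.** *Let $D$ be an irreducible component of $\{J=0\}$. Either some $z_j$ is constant on $D$, or $[s_j]=[s_k]$ on $D$ for two indices $j\neq k$ in the same group.*

**Proof.** Suppose no coordinate is constant on $D$. Applying $E_z$ to a linear relation among $1,s_1,\dots,s_d$ shows that the coefficient of $1$ is zero. Choose a minimal set $S$ such that $(s_k)_{k\in S}$ is dependent throughout $D$. Then $|S|\ge2$. If $|S|=2$, the two curves share infinitely many points and coincide, as required. We assume $|S|\ge3$ and derive a contradiction.

Work in a small neighbourhood of a general point of $D$. There the span $W$ of $(s_k)_{k\in S}$ has dimension $|S|-1$, and $\sum_{k\in S}\alpha_ks_k=0$ with nonzero holomorphic coefficients. The hypersurface $D$ is a component of the dependence locus of $(s_k)_{k\in S}$, and that locus involves only the coordinates in $S$. Hence the tangent space of $D$ has an equation $\sum_{k\in S}\beta_k\dot\theta_k=0$. The set $S'=\{k:\beta_k\ne0\}$ is constant on the neighbourhood. It has at least two elements, because no coordinate is constant on $D$.

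*Case $|S'|=2$.* Any $z_k$ with $k\in S\setminus S'$ can be varied alone within $D$. This does not change $W$, which is spanned by the other scores. Hence $U_k\subset W$. By (A.1), $W$ equals the fixed space $\sum_{k\in S\setminus S'}U_k$.

*Case $|S'|\ge3$.* Differentiating the relation along $D$ gives $\sum_k\alpha_k\dot\theta_ks_k'\in W$ for every tangent vector $\dot\theta$. Thus $\alpha_ks_k'\equiv\beta_kw$ modulo $W$, for a single vector $w$. Let $W'$ be the span of all $s_k$ and $s_k'$ with $k\in S$. Then $W'=W+\mathbb Cs_l'$ for each $l\in S'$, so $\dim W'\le|S|$.

Along a tangent vector with $\dot\theta_l=0$, the derivatives of the $s_k$ lie in $W'$ and the derivative of $s_l'$ is zero. So $W'$ is stationary in that direction. As $l$ ranges over $S'$, these directions span the tangent space, because $|S'|\ge3$. Hence $W'$ is a fixed space.

In both cases, a fixed space of dimension at most $|S|$ contains $s_k$ for all $k\in S$ on an open part of $D$. Each $z_k$ varies there, so this space contains every $U_k$ with $k\in S$. This contradicts (A.1). ∎

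### A.3 Ordering of the Groups

For $J(z)\ne0$ and $j\in G$, define

$$
B_j(z)=U_G\cap\operatorname{span}(1,s_k:k\ne j),\qquad N_G(z)=U_G\cap\operatorname{span}(1,s_k:k\notin G).
$$

Then $B_j(z)$ is a hyperplane of $U_G$. Moreover, $N_G(z)=\bigcap_{j\in G}B_j(z)$ and $U_G=\operatorname{span}(s_j:j\in G)\oplus N_G(z)$.

If $s_j(z_j')\in B_j(z)$, then $J(z_j',z_{-j})=0$. Since $J(z)\neq0$, Lemma A.1 gives

$$
C_G\cap\mathbb P(B_j(z))\subset\Sigma\cup\{[s_k(z_k)]:k\in G\setminus\{j\}\}, \tag{A.2}
$$

where $\Sigma$ is a finite set that does not depend on $z$. We enlarge $\Sigma$ to include the singular points of $C_G$.

**Lemma A.2.** *The space $N_G=N_G(z)$ does not depend on $z$. With $T_j=s_j(\theta_j^0)$, the groups can be ordered so that each $N_G$ lies in the span of $1$ and the $T_k$ of the earlier groups.*

**Proof.** A hyperplane of $U_G$ is determined by the divisor it cuts on the normalization of $C_G$, and this divisor has fixed degree. For fixed $z_G$, (A.2) therefore leaves finitely many possibilities for $B_j(z)$. This hyperplane varies continuously with $z_{-G}$ on the connected set where $J\ne0$, so it depends only on $z_G$. The same is then true of $N_G(z)$. By its definition, $N_G(z)$ depends only on $z_{-G}$. It is therefore constant.

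Next, let $u_k\in U_k$ for all $k$, and suppose $u_j\in N_G$ for some $j\in G$. We claim that

$$
\det(1,u_1,\dots,u_d)=0. \tag{A.3}
$$

By the definition of $N_G$, this holds when $u_k=s_k(z_k)$ for $k\notin G$ and $J(z)\ne0$. Continuity and multilinearity give the general case.

Expand elements of $V$ in the basis $1,T_1,\dots,T_d$. For $j\in G$, draw an arrow $j\to k$ if some element of $N_G$ has a nonzero coefficient on $T_k$. There are no arrows within a group.

Suppose there is a directed cycle, and take a shortest one. For each index $j$ on it, choose $u_j$ in its space $N_G$ with a nonzero coefficient on the next index. Put $u_k=T_k$ for the other indices. A shortest cycle has no chords, so the determinant in (A.3) is, up to sign, the product of these coefficients. This contradicts (A.3).

The arrows leaving an index depend only on its group. Hence there is also no cycle among the groups, and the required order exists. ∎

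### A.4 The Conditional Distributions

Let $G_1,G_2,\dots$ be the ordered groups and put $L_b=\prod_{j\in G_b}f_j$. The history $h$ before stage $b$ consists of the $T_k$ of the earlier groups. Since $\log f_j$ is an integral of $s_j$, it lies in $U_j$. By Lemma A.2, $L_b$ is a function of $h$ and $T_{G_b}$.

Setting the later parameters to their values in $\theta^0$ gives $E_0[L_1\cdots L_{b-1}(L_b-1)]=0$. Modulo constants, $\log(L_1\cdots L_{b-1})$ ranges over a set of linear functions of $h$ with nonempty interior. Their exponentials span all functions of $h$, so

$$
E_0[L_b\mid h]=1. \tag{A.4}
$$

Thus, under $p_\theta$, the law of $T_{G_b}$ given $h$ is its conditional law under $p^0$ multiplied by $L_b$.

If $G_b=\{j\}$, then $\log f_j\equiv\xi(\theta_j)T_j$ modulo $N_{G_b}$. We have $\xi'\ne0$ because $s_j\notin N_{G_b}$. Using $\xi$ as the coordinate gives a scalar stage.

It remains to treat a group $G$ of size $r\ge2$. We number its indices $1,\dots,r$ and fix all other parameters at their values in $\theta^0$.

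### A.5 Reduction to a Rational Differential

Consider the linear system cut on the normalization of $C_G$ by the hyperplanes that contain $N_G$, with its base points removed. It has dimension $r-1$. Let $\delta$ be its degree.

The hyperplanes $B_1(z)=N_G+\operatorname{span}(s_2,\dots,s_r)$ depend on $(z_2,\dots,z_r)$ through a map with finite fibres. They therefore include a general member of the system. By Bertini's theorem, a general member consists of $\delta$ distinct points, none lying over $\Sigma$. Hence (A.2) gives $\delta\le r-1$.

By the Riemann–Roch theorem, a linear system of dimension $r-1\ge1$ and degree at most $r-1$ is the complete system of degree $r-1$ on $\mathbb P^1$. The normalization is thus $\mathbb P^1$. Complex conjugation acts on it with fixed points, so it has a coordinate $t$ that is real on the real arcs. In any such coordinate, $C_G$ is parametrized by

$$
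s(t)=\sum_{i=0}^{r-1}t^iA_i-R(t).
$$

Here $A_0,\dots,A_{r-1}$ is a basis of $\operatorname{span}(T_G)$, and $R$ is a rational function with values in $N_G$. Let $t_j:X_j\to\mathbb P^1$ be the induced maps. Then

$$
d\log f_j=\rho_j\,s(t_j)\,dt_j
$$

for meromorphic functions $\rho_j$ on $X_j$. We show that these come from one rational function of $t$.

By (A.4), $E_zR(t)$ equals $\bar R(t)=E_0R(t)$ for all $z_G$. Since $E_zs(t_j)=0$, the polynomial $\sum_it^iE_zA_i$ interpolates $\bar R$ at $t_1,\dots,t_r$. Its leading coefficient is the divided difference

$$
E_zA_{r-1}=\bar R[t_1,\dots,t_r].
$$

Differentiate in $t_j$, and then let $z_1,\dots,z_r$ be arbitrary points over the same general value $t$. This gives

$$
\rho_j(z_j)\,E_z[A_{r-1}s(t)]=\bar R^{(r)}(t)/r!\qquad(j=1,\dots,r). \tag{A.5}
$$

The right side is not identically zero. Otherwise $\bar R$ would be a polynomial of degree less than $r$, and the means of $T_G$ would be constant. But the derivative of $E_\theta T_j$ in $\theta_j$ at $\theta^0$ is $E_0T_j^2>0$.

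Hence $\rho_j(z_j)=\rho_k(z_k)$ whenever $j\ne k$ and the two points lie over the same general $t$. It follows that $\rho_j=\rho(t_j)$ for a single rational function $\rho$. Every $d\log f_j$ is therefore the pullback of

$$
\omega=\rho(t)\,s(t)\,dt .
$$

### A.6 The Residues

The pullbacks of $\omega$ have simple poles with integer residues at each $x\in\Omega$. So $\omega$ has simple poles $c$, with residues $m_c\in U_G$ that take rational values on $\Omega$. Choose $t$ so that $\infty$ is neither a pole nor one of the base values $t_j^0=t_j(\theta_j^0)$. Then $\sum_cm_c=0$ and

$$
f_j=\prod_c\left(\frac{t_j-c}{t_j^0-c}\right)^{m_c}. \tag{A.6}
$$

Continuing the identity $E_0f_j=1$ along a loop around $c$ gives $E_0\exp(2\pi\mathrm i\,m_c)=1$. Thus $m_c$ is integer-valued on $\Omega$.

Let $\mathcal E$ be the set of poles with $m_c\notin N_G$. Modulo $N_G$, we have $\omega\equiv\rho(t)\sum_it^iA_i\,dt$. Hence $\mathcal E$ is the set of poles of $\rho$, these poles are simple, and

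$$
m_e\equiv(\operatorname{Res}_e\rho)\sum_ie^iA_i\qquad(e\in\mathcal E).
$$

We record three consequences.

- By the Vandermonde determinant, any $r$ of the residues $m_e$ are independent modulo $N_G$.
- The form $t^{r-1}\rho\,dt$ is regular at infinity, so $\rho=O(t^{-r-1})$ and $|\mathcal E|\ge r+1$.
- The form $\omega$ is real on the real arcs, so $m_{\bar e}=m_e$. By the first consequence, every $e\in\mathcal E$ is real.

Put $P(t)=\prod_j(t-t_j)$. For each history $h$, let $\Omega_h$ be the set of possible values $\tau$ of $T_G$. By (A.4) and (A.6), there are nonzero constants $\gamma(\tau)$ such that

$$
\sum_{\tau\in\Omega_h}\gamma(\tau)\prod_{e\in\mathcal E}P(e)^{m_e(h,\tau)}=\prod_{a\notin\mathcal E}P(a)^{-m_a(h)}. \tag{A.7}
$$

This is a rational identity in the monic polynomial $P$ of degree $r$.

**Lemma A.3.** *Each $m_e$ with $e\in\mathcal E$ is nonnegative on $\Omega$, and $|\mathcal E|=r+1$.*

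**Proof.** Choose any $r$ points $e_1,\dots,e_r$ of $\mathcal E$, and use $w_i=P(e_i)$ as coordinates on the monic polynomials. At $w=0$, the value $P(c)$ is nonzero for every other pole $c$. Thus the right side of (A.7) is holomorphic and nonzero at $w=0$. Each term on the left is a monomial in $w$ times a function with the same two properties.

The exponent vectors $(m_{e_1},\dots,m_{e_r})$ of these monomials are distinct. An exponent vector that is minimal in the coordinatewise order cannot cancel in the Laurent expansion. Hence all the exponents are nonnegative, and one of the vectors is zero. We conclude that every $m_e$ is nonnegative, and that any $r$ of them have a common zero in each $\Omega_h$.

Differentiating (A.4) gives $E_0[T_j\mid h]=0$. Since $T_j\neq0$, some $\Omega_h$ has at least two points. Fix this $h$ and regard the $m_e$ as affine functions of $\tau\in\mathbb R^r$. Their sum lies in $N_G$, so it is constant in $\tau$. This constant is positive, since otherwise all the $m_e$ would vanish on $\Omega_h$ and this set would be a single point.

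Let $v_0$ be the common zero of $m_{e_1},\dots,m_{e_r}$, and choose $e_0\in\mathcal E$ with $m_{e_0}(v_0)>0$. For $i\geq1$, let $v_i\in\Omega_h$ be the common zero of the $m_{e_k}$ with $k\in\{0,\dots,r\}\setminus\{i\}$. Then $m_{e_i}(v_i)>0$, because otherwise $v_i=v_0$. So $v_0,\dots,v_r$ are the vertices of a simplex, and the $m_{e_i}$ are positive multiples of its barycentric coordinates. This simplex contains $\Omega_h$.

Suppose $\mathcal E$ has a further element $e$. The function $m_e$ is nonnegative at the vertices. It shares a zero in $\Omega_h$ with any $r-1$ of the $m_{e_i}$, so it has a zero on every edge. It therefore vanishes at an endpoint of every edge, and so at all vertices but at most one. Thus $m_e$ is a multiple of some $m_{e_i}$ as a function of $\tau$. As $r\ge2$, this contradicts independence modulo $N_G$. ∎

### A.7 The Interlacing Stage

Along the real arc, $s_j\,d\theta_j$ is finite and nonzero. Hence $t_j$ avoids the poles of $\omega$ and is a diffeomorphism from $I_j$ onto an arc of $\mathbb R\cup\{\infty\}$.

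Each end of this arc is a pole $c$. Otherwise $f_j$ would have a positive limit, although the mean tends to $\partial M$. If $c\notin\mathcal E$, then $m_c$ is a nonzero function of the history. For some $h$, $f_j$ would then tend to zero or to infinity on all of $\Omega_h$, contradicting (A.4). So $t_j$ ranges over a whole gap between cyclically consecutive points of $\mathcal E$.

Different indices occupy different gaps, because $t_j=t_k$ would make two real scores proportional. One of the $r+1$ gaps is therefore free. Change the real coordinate $t$ so that $\infty$ lies in the free gap and is not a pole. After relabelling,

$$
e_0<t_1<e_1<\dots<t_r<e_r .
$$

Thus $t_1,\dots,t_r$ are the interlacing coordinates of a probability vector $y$.

Put $Y_i=m_{e_i}$. These are nonnegative integers, and their sum $N$ is an affine function of the history. Together with the history, $Y_1,\dots,Y_r$ form affine coordinates equivalent to those given by $T_G$. By (4) and (A.6), the conditional law has the form $\gamma_h(n)y^n/Z_h(y)$ with $\gamma_h\geq0$. Identity (A.7) becomes

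$$
Z_h(y)=\kappa_h\prod_{a\notin\mathcal E}\ell_a(y)^{-m_a(h)}.
$$

Both sides are homogeneous of degree $N$, so this identity extends from the simplex to all $y$. The left side is a polynomial, and the forms $\ell_a$ are pairwise non-proportional. Hence all the exponents $-m_a(h)$ are nonnegative, which gives (5).

Every group is now a scalar stage or an interlacing stage, and the chart is that of a cascade. ∎

## References

Agostini, D., Çelik, T. Ö., Struwe, J. and Sturmfels, B. (2021). Theta surfaces. *Vietnam Journal of Mathematics* 49, 319–347.

Anderson, G. W. (1991). A short proof of Selberg's generalized beta formula. *Forum Mathematicum* 3, 415–417.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

Connor, R. J. and Mosimann, J. E. (1969). Concepts of independence for proportions with a generalization of the Dirichlet distribution. *Journal of the American Statistical Association* 64, 194–206.

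Consonni, G. and Veronese, P. (2001). Conditionally reducible natural exponential families and enriched conjugate priors. *Scandinavian Journal of Statistics* 28, 377–406.

Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics* 21, 1272–1317.

Elfadaly, F. G. and Garthwaite, P. H. (2017). Eliciting Dirichlet and Gaussian copula prior distributions for multinomial models. *Statistics and Computing* 27, 449–467.

Geiger, D. and Heckerman, D. (1997). A characterization of the Dirichlet distribution through global and local parameter independence. *Annals of Statistics* 25, 1344–1369.

Geiger, D., Meek, C. and Sturmfels, B. (2006). On the toric algebra of graphical models. *Annals of Statistics* 34, 1463–1492.

Hagar, L. and Stevens, N. T. (2023). Posterior ramifications of prior dependence structures. arXiv:2312.06437.

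Kalnins, E. G. and Miller, W. (1986). Separation of variables on $n$-dimensional Riemannian manifolds. I. *Journal of Mathematical Physics* 27, 1721–1736.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Massam, H., Liu, J. and Dobra, A. (2009). A conjugate prior for discrete hierarchical log-linear models. *Annals of Statistics* 37, 3431–3467.

Spiegelhalter, D. J. and Lauritzen, S. L. (1990). Sequential updating of conditional probabilities on directed graphical structures. *Networks* 20, 579–605.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics* 34, 1265–1269.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vardi, Y. (1982). Nonparametric estimation in the presence of length bias. *Annals of Statistics* 10, 616–620.

Wilson, K. J. (2018). Specification of informative prior distributions for multinomial models using vine copulas. *Bayesian Analysis* 13, 749–766.
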